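# The Cost of Privacy for Solving Linear Equations over Directed Graphs with Unknown Out-Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private computation over a fixed directed network of $m$ nodes that do not know their out-neighbors. An honest-but-curious adversary corrupts at most $\tau\le m/6$ nodes. The graph is weakly $(\tau+1)$-connected with diameter at most $D$, where $4\le D<m$, and links carry $B\ge\log m$ bits per round. Our test problem is a linear system in which one node holds the equation $x=z$ and the others hold nothing. Flooding solves it in $O(D)$ rounds.

First, suppose the adversary also sees transmissions for which no link exists. Then solving the system exactly, while perfectly hiding the holder, takes $\Theta(D+\tau m\log(m/\tau)/B)$ rounds in the worst case. The same bound holds for private averaging of polynomially bounded integers, and $\Omega(\tau m/B)$ rounds remain necessary with small constant error and leakage. Second, if such transmissions are discarded unseen, $\Omega(m/B)$ rounds are still necessary for $\tau\ge2$.

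## I. Introduction

Let the rows of a linear system
$$Ax=b,\qquad x\in\mathbb R^n,$$
be divided among $m$ nodes joined by one-way links. The nodes want the solution, and each wants to keep its rows $(A_i,b_i)$ from any coalition of $\tau$ others.

Gade, Liu and Vaidya [1] address this problem with TITAN, a private average consensus algorithm. Neighbors exchange random pads that cancel in the sum, as in [2], [3]. The masked inputs are then gathered $k$ at a time, in $D\lceil m/k\rceil$ rounds. Privacy holds when the underlying undirected graph is $(\tau+1)$-connected, and it costs one extra round for every $\tau$.

One advantage claimed in [1] is that nodes need not know their out-degrees. This matters, because a one-way link returns no acknowledgment. The gathering step has this property, but the masking step does not: a node must subtract exactly those pads that arrived. We ask how far the guarantees of TITAN extend to nodes that do not know which transmissions arrive.

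The closest lower bounds concern computation without privacy. Kuhn and Oshman [4] show that exact counting in directed broadcast networks needs $\Omega(m/B)$ rounds at diameter two. Drucker, Kuhn and Oshman [5] study the related problem of finding a rooted spanning tree. These results do not constrain problems that flooding solves under a known diameter bound.

For private sums, Chor and Kushilevitz [6] show that $\Theta(\tau m)$ messages are needed. Those messages can travel on different links simultaneously, whereas our bound forces $\Omega(\tau m)$ bits across a single link. Secure aggregation with dropouts or unknown link failures has been studied in client–server networks [7], [8]. Parter and Yogev [9] give upper bounds on the round overhead of privacy in undirected graphs. We know of no earlier lower bound on that overhead for unknown directed graphs.

### Our Contributions

*Algorithm:* We compute exact private sums of polynomially bounded integers in $O(D+\tau m\log(m/\tau)/B)$ rounds, with no knowledge of out-neighbors.

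*Matching Lower Bound:* If undelivered transmissions are exposed to the adversary, no exact and perfectly private protocol is asymptotically faster in the worst case. This holds even for one equation in one unknown. At diameter four with $B=\Theta(\log m)$, privacy then raises the cost from $O(1)$ rounds to as many as $\Theta(m^2/\log m)$.

*Robustness Results:* With exposure, $\Omega(\tau m/B)$ rounds are needed even with small constant error and leakage. Without exposure, $\Omega(m/B)$ rounds are needed for $\tau\ge2$. For exact, perfectly private sums, the factor $\tau$ returns without exposure if a transmission may also have several listeners.

## II. Problem Formulation

The network is a fixed directed graph $G=(V,E)$ with $V=\{1,\dots,m\}$. Nodes know their identifiers and the parameters $m,\tau,D,B$. Throughout, $1\le\tau\le m/6$, $4\le D<m$ and $B\ge\log m$. Logarithms are binary, and asymptotic statements are for large $m$.

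A protocol runs for a fixed number $T$ of synchronous rounds. Each node has an input and an independent private random seed. In every round, node $i$ addresses a $B$-bit string to each $j\ne i$. Node $j$ receives it, labeled with $i$, if and only if $(i,j)\in E$. The sender is not told the outcome. Local computation is unrestricted.

Let $\overline G$ be the undirected version of $G$. We call $G$ *admissible* if it is strongly connected, its diameter is at most $D$, and $\overline G$ is $(\tau+1)$-vertex-connected.

### A. Adversary Model and Privacy Definition

The adversary knows $G$, has unlimited computing power, and corrupts a fixed set $\mathcal A$ of at most $\tau$ nodes. These nodes follow the protocol. The adversary's view contains their inputs, their seeds and the strings they receive.

The model of [1] has no undelivered strings, so we consider both ways of treating them.

- In the **exposed model**, they are part of the view. Only links of $G$ protect a transmission.
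- In the **discarded model**, nobody sees them. The adversary sees only what the corrupted nodes see, as in [1].

**Definition 1.** A protocol for summing inputs $s_1,\dots,s_m$ is *$\varepsilon$-private* if the following holds on every admissible graph and for every $|\mathcal A|\le\tau$. Any two input vectors that agree on $\mathcal A$ and have the same sum give views within total variation distance $\varepsilon$. *Perfect privacy* means $\varepsilon=0$.

For a linear system we take $s_i=(A_i^TA_i,A_i^Tb_i)$. Thus $A^TA$ and $A^Tb$ may be revealed, as they are by the solver in [1]. Our lower bounds also apply to the stronger requirement that only the solution be revealed.

**Definition 2.** In the *single-holder problem*, one node has an input $z\in\{1,\dots,m\}$ and all others have input $0$. Every node must output $z$.

This is the system in which the holder has the equation $x=z$ and every other node has $0\cdot x=0$. It is also a special case of average consensus and of max-consensus. Privacy means that the view does not depend on which honest node is the holder.

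### B. Notation and Preliminaries

A seed matters only through the deterministic strategy it selects, and there are finitely many strategies. We therefore assume that seeds take finitely many values, each with positive probability.

Strategies are defined on all sequences of received strings, so a protocol can be run on graphs and inputs for which it promises nothing. A *null run* is a run in which every input is $0$.

By pipelined flooding, one node can send $L$ bits to all nodes in $O(D+L/B)$ rounds.

## III. Private Summation with Unknown Out-Neighbors

Let $s_i\in\{0,\dots,a-1\}^d$, where $a\le m^{O(1)}$. The algorithm first tells all nodes about a sparse set of links that preserves every small vertex cut. It then applies the masks of [1] on those links only.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Q^m$, and let $\nu_i=(1,i,\dots,i^\tau)$. To each link $(i,j)$ assign the vector
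$$w_{ij}=e_i\otimes\nu_j-e_j\otimes\nu_i\in\mathbb Q^{m(\tau+1)}.$$
This is Kalai's hyperconnectivity construction [10], taken on the moment curve. The *greedy basis* of a set of links is obtained by scanning them in lexicographic order and keeping each link whose vector is independent of those already kept.

**Algorithm 1.**

1. *Tree Step.* Node 1 learns, for every other node, its successor on a shortest path to node 1. It floods the resulting tree.
2. *Certificate Step.* Each node sends its parent the greedy basis of all links that end in its subtree. Node 1 obtains the greedy basis $C$ of $E$ and floods it.
3. *Obfuscation Step.* For each $(i,j)\in C$, node $i$ sends $j$ an independent uniform pad $r_{ij}\in\mathbb Z_{ma}^d$. Each node computes
$$\tilde s_i=s_i+\sum_{(j,i)\in C}r_{ji}-\sum_{(i,j)\in C}r_{ij}\pmod{ma}.$$
4. *Recovery Step.* The values $\tilde s_i$ are added modulo $ma$ along the tree, and node 1 floods the result.

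### A. Results and Discussion

**Theorem 1.** *On every strongly connected graph of diameter at most $D$, Algorithm 1 computes the exact sum in*
$$O\!\left(D+\frac{\tau m\log(m/\tau)+d\log m}{B}\right)$$
*rounds. On admissible graphs it is perfectly private in both models.*

*Linear Systems:* Suppose $A$ has full column rank, and that the number of equations and all integer coefficients are polynomially bounded in $m$. Shift the entries of $(A_i^TA_i,A_i^Tb_i)$ by a public constant to make them nonnegative. Theorem 1 with $d=n(n+3)/2$ then gives every node the exact least squares solution.

*Memory Costs:* Nodes store the up to $(\tau+1)m$ links of $C$. We make no attempt to match the memory use of TITAN.

## IV. Lower Bounds for Private Solvers

**Theorem 2.** *In the exposed model, suppose a perfectly private protocol solves the single-holder problem without error on all admissible graphs. Let $P=\lfloor m/2\rfloor$ and $N=m-1-P$. Then*
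$$BT\ \ge\ (N-1)\log\binom P\tau-\log N .$$
*Consequently, the optimal number of rounds for such protocols is*
$$\Theta\!\left(D+\frac{\tau m\log(m/\tau)}B\right).$$

The proof shows that, in a null run, almost half of the nodes must receive enough information to list their out-neighbors. The next theorem allows errors and leakage.

**Theorem 3.** *Suppose a $\frac1{20}$-private protocol solves the single-holder problem with error probability at most $\frac1{20}$ on every admissible graph.*

*(a) In the exposed model, $T=\Omega(\tau m/B)$.*

*(b) In the discarded model, $T=\Omega(m/B)$ provided $\tau\ge2$.*

A node that does not know its out-degree may also be unsure whether a transmission has one listener or several. In the **channel model**, each node sends one string per round on each of $m$ numbered channels. Each link $(i,j)$ carries one fixed channel of $i$, whose number is known to $j$ but not to $i$. Unheard strings are discarded.

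**Theorem 4.** *Let $\tau\ge2$. In the channel model, suppose a protocol sums one-bit inputs without error on all strongly connected networks of diameter at most $D$. Suppose it is perfectly private on those admissible networks in which no two links share a channel. Then $T=\Omega(\tau m/B)$. Such a protocol exists with $T=O(D+\tau m\log m/B)$.*

### A. Results and Discussion

*Comparison with TITAN:* Sending $k$ values per message corresponds to $B=\Theta(k\log m)$. At diameter four, TITAN takes $O(\lceil m/k\rceil)$ rounds for every $\tau$. In the exposed model, Theorem 2 requires $\Omega(\tau m/k)$ rounds whenever $\tau\le m^{0.99}$. So no modification of TITAN keeps its running time in that model as $\tau$ grows.

*Comparison with Flooding:* Theorem 3(b) gives the adversary nothing beyond what it has in [1]. For $D=4$ and $B=\Theta(\log m)$, it separates $O(1)$ rounds without privacy from $\Omega(m/\log m)$ rounds with privacy. For constant $\tau\ge2$, this is within a logarithmic factor of Theorem 1.

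## V. Analysis and Proofs

### A. Convergence Analysis

We allow strings of $O(B)$ bits, at the cost of a constant factor in time. The first lemma uses the pipelined breadth-first search of [11], [12].

**Lemma 1.** *The Tree Step takes $O(D+m\log m/B)$ rounds.*

*Proof.* Let $k=\lfloor B/\log m\rfloor$. Node $i$ keeps a lexicographically sorted list of pairs $(\rho,u)$, where $\rho$ is the shortest known length of a path from $u$ to $i$. The list starts as $(0,i)$. In round $t$, node $i$ addresses to everyone each entry whose position $l$ satisfies $\rho+\lceil l/k\rceil=t$. Both terms are nondecreasing in $l$, so at most $k$ entries are sent.

Call the sorted list of all pairs $(\mathrm{dist}(u,i),u)$ the *true list* of $i$. We show by induction on $t$ that nodes send exactly what their true lists prescribe.

Let $j$ precede $i$ on a shortest path from $u$. Every node listed before $u$ in the true list of $j$ is also listed before $u$ in the true list of $i$. Hence $u$ is scheduled at least one round earlier at $j$ than at $i$. So at the start of round $t$, node $i$ holds the whole prefix of its true list that is scheduled by round $t$. Each later entry of its current list is at least the true entry in the same position, and is therefore not sent. This completes the induction.

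After $D+\lceil m/k\rceil$ rounds, node 1 holds its true list. Each pair also carries the second node of its path, so node 1 knows the tree. Flooding the tree takes $O(D+m\log m/B)$ rounds. ∎

The second lemma combines the pipelined elimination of [13] with Elias–Fano coding.

**Lemma 2.** *The Certificate Step takes $O(D+\tau m\log(m/\tau)/B)$ rounds.*

*Proof.* Each node learns its incoming links in one round. Divide the ordered set $V\times V$ into at most $\tau m$ intervals of length at most $\lceil m/\tau\rceil$. Encode a basis interval by interval, listing the offsets of its links and then a separator. This uses at most $(2\tau+1)m$ symbols of $O(\log(m/\tau))$ bits each.

Treat the separators as extra elements held by every node, each with a vector in a new coordinate. A node's sequence of symbols is then its greedy basis, in order.

An element rejected by a child is spanned by earlier elements, so the parent rejects it too. Also, the $l$-th element of the parent's basis comes no later than the $l$-th element of any child's basis. Hence the parent can compute its first $l$ symbols from its own incoming links and the first $l$ symbols of each child.

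Group the symbols into packets of $\Theta(B)$ bits. A node at depth $\rho$ can send its $q$-th packet in round $D-\rho+q$. Node 1 floods $C$ in the same encoding. ∎

The pads cancel modulo $ma$, and each coordinate of the sum is less than $ma$, so the output is exact. Pipelining the coordinates completes the last two steps in $O(D+d\log m/B)$ rounds. Since $\log m\le\tau\log(m/\tau)$, the running time in Theorem 1 follows.

### B. Privacy Analysis

**Lemma 3.** *If $|\mathcal A|\le\tau$ and $\overline G-\mathcal A$ is connected, then the links of $C$ between honest nodes weakly connect all honest nodes.*

*Proof.* Otherwise, split the honest nodes into nonempty sets $X$ and $X'$ with no link of $C$ between them. Let $c\in\mathbb Q^{\tau+1}$ be the coefficient vector of $f(t)=\prod_{u\in\mathcal A}(t-u)$, and put $\psi=\sum_{i\in X}f(i)\,e_i\otimes c$. Then
$$\langle\psi,w_{ij}\rangle=f(i)f(j)\big(\mathbf 1[i\in X]-\mathbf 1[j\in X]\big).$$
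This is nonzero exactly for links between $X$ and $X'$. It vanishes on $C$, and hence on all of $E$, because $C$ is a basis. So $\overline G-\mathcal A$ is disconnected, a contradiction. ∎

*Proof of privacy in Theorem 1.* Pads are sent only on actual links. The view is therefore a function of $G$, the corrupted inputs, the pads on links touching $\mathcal A$, and the honest masked inputs.

By Lemma 3, $C$ contains an undirected spanning tree of the honest nodes. Fix all pads outside this tree. Removing leaves one at a time shows that the tree pads correspond bijectively to the vectors of honest masked inputs with the required sum. That vector is thus uniform subject to its sum. The sum is determined by $\sum_i s_i$, the corrupted inputs and the pads touching $\mathcal A$. ∎

### C. The Exact Lower Bound

*Proof of Theorem 2.* Take a hub $h$, a set $R$ of $P$ relays, and $N$ clients, with the following links:

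- every relay has a link to every other relay;
- one fixed relay has a link to $h$;
- $h$ has a link to every other node;
- each client $v$ has links to a set $U_v\subset R$ of exactly $\tau$ relays.

The diameter is at most four. In $\overline G$, the set $R\cup\{h\}$ is a clique in which each client has $\tau+1$ neighbors. So every choice of $U=(U_v)$ is admissible.

Let $\Pi\in\{0,1\}^{BT}$ denote the strings received by $h$. Fix all seeds and consider the null run on $U$. Everything that $h$ and the clients do is determined by $\Pi$. Choose a value $z$, as a function of $\Pi$, that differs from the output of $h$.

For a client $v$ and $1\le t\le T$, let $Z_v(t)$ be the set of relays $p$ with the following property:

> For some seed, client $v$ with input $z$, fed the strings it receives in the null run, addresses to $R\setminus\{p\}$ in rounds $1,\dots,t$ the same strings as in the null run.

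These sets are determined by $\Pi$, and they shrink as $t$ grows. Call $v$ *informed* if $Z_v(t)=U_v$ for some $t$.

We claim that at most one client is uninformed. Suppose that $v$ and $v'$ both are. We prove the following statement by induction on $t$.

> $(H_t)$ For each $u\in\{v,v'\}$, we can give $u$ input $z$ and a suitable seed, changing nothing else, so that all delivered strings in rounds $1,\dots,t$ are as in the null run.

The statement $(H_0)$ is trivial. Assume $(H_{t-1})$, and take the run it provides with holder $v'$. This run has a valid input and positive probability. In it, $v$ receives its null-run strings through round $t-1$, so it addresses its null-run strings through round $t$.

Let $p\in U_v$. The coalition $\{h\}\cup(U_v\setminus\{p\})$ has $\tau$ members. It sees everything that $v$ receives. In the exposed model it also sees everything that $v$ addresses to $R\setminus\{p\}$. By perfect privacy, the same view occurs in some run where $v$ holds $z$. The seed of $v$ in that run shows that $p\in Z_v(t)$.

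Thus $U_v\subseteq Z_v(t)$. Since $v$ is uninformed, there is a relay $p\in Z_v(t)\setminus U_v$. The seed witnessing $p\in Z_v(t)$ reproduces all strings addressed to $U_v$ through round $t$, and these are the only strings of $v$ that are delivered. This proves $(H_t)$ for $v$. The argument for $v'$ is symmetric.

By $(H_T)$, the hub has its null-run view in a run with holder value $z$. Its output there is not $z$, which contradicts correctness. The claim follows.

A decreasing chain contains at most one set of size $\tau$. So $\Pi$ determines $U_v$ for every informed client. Hence $U$ is determined by $\Pi$, the name of one client and that client's set, which gives
$$\binom P\tau^{N}\le 2^{BT}\,N\binom P\tau .$$
Since $\binom P\tau\ge(P/\tau)^\tau$, we get $BT=\Omega(\tau m\log(m/\tau))$.

Finally, arrange the nodes in $D+1$ nonempty layers, and include every link that advances by at most one layer. This graph is admissible, and a value needs $D$ rounds to cross it. So $T\ge D$. Theorem 1 gives the matching upper bound. ∎

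### D. Lower Bounds with Error and Leakage

We now replace the induction by a likelihood ratio argument. The direct-sum and cut-and-paste steps follow [14]. In every network below, clients receive only from $h$, and $\Pi^t$ denotes what $h$ receives in rounds $1,\dots,t$. Write $\omega$ for the vector of all seeds, and put $K=100$.

Fix a client $v$ and a value $z$. For $W\subseteq R$, let $Y_W^t$ be the strings that $v$ addresses to $W$ in rounds $1,\dots,t$. For $s\in\{0,z\}$, let $F_s(W,t)$ be the probability that a copy of $v$, with input $s$ and a fresh seed, produces $Y_W^t$ when fed what $v$ received before round $t$. We say that $W$ *fires* at the first $t$ with
$$F_z(W,t)>K\,F_0(W,t).$$
Anyone who sees $Y_W^T$ and the strings received by $v$ can tell whether $W$ fires.

**Lemma 4.** *Suppose $v$ has input $0$. Suppose the strings it receives are determined by its earlier strings to $W$ and by randomness independent of its seed. Then $W$ fires with probability at most $1/K$.*

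*Proof.* This is Ville's inequality. Condition on the independent randomness. Then $F_s(W,t)$ is the probability of the prefix $Y_W^t$ under input $s$. The firing prefixes are disjoint events, and each is at least $K$ times as likely under $z$ as under $0$. ∎

A *scenario* $S$ is a distribution over graphs, independent of the seeds. Let $\omega'$ be the seeds of the nodes other than $v$. Suppose $v$ has input $s$ and all other inputs are $0$. Then
$$\Pr_S[\omega',\Pi^t,Y_R^t]=\Pr[\omega']\,F_s(R,t)\,\ell_S^t. \tag{1}$$
Here $\ell_S^t$ is the probability, over the graph, that the other nodes produce $\Pi^t$ when the strings of $v$ are forced to be $Y_R^{t-1}$. It does not depend on $s$. Identity (1) holds because a history occurs exactly when $v$ and the rest of the network are each consistent with it.

If $U_v\subseteq W$ throughout $S$, then $\ell_S^t$ depends only on $(\omega',\Pi^t,Y_W^{t-1})$. Summing (1) then gives
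$$\Pr_S[\omega',\Pi^t,Y_W^{t'}]=\Pr[\omega']\,F_s(W,t')\,\ell_S^t,\qquad t'\in\{t-1,t\}. \tag{2}$$

**Lemma 5.** *Let $U_v\subseteq W$ throughout scenarios $S$ and $S'$. Suppose their null-run laws of $(\omega,\Pi)$ are within total variation $\eta$. In scenario $S$ with $v$ holding $z$, the following event has probability at most $2K\eta$: for some $t$, we have $\ell_{S'}^t<\ell_S^t/2$ and $W$ has not fired before round $t$.*

*Proof.* Let $\sigma$ be the first $t$ with $\ell_{S'}^t<\ell_S^t/2$. In null runs, (2) gives $\Pr_{S'}[\sigma\le T]\le\frac12\Pr_S[\sigma\le T]$. Therefore $\Pr_S[\sigma\le T]\le2\eta$ in the null run.

The event that $\sigma=t$ and $W$ has not fired before $t$ is determined by $(\omega',\Pi^t,Y_W^{t-1})$. By (2), changing the input of $v$ to $z$ multiplies its probability by at most $K$. Now sum over $t$. ∎

In the next two proofs, $\eta$ can be made arbitrarily small by taking the constant $c$ small and $m$ large.

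*Proof of Theorem 3(a).* Suppose $BT\le c\tau m$. Use the networks of Theorem 2, and fix $\tau$ disjoint triples of relays. Each client chooses one out-neighbor from each triple, uniformly and independently. Pick a value $z$ that $h$ outputs with probability at most $1/m$ in the null run on this random graph. Fix a client $v'$.

The choices are independent of each other and of $\omega$. So, for any fixed input, their mutual informations with $(\omega,\Pi)$ sum to at most $BT$. Apply this to the null input and to the input in which $v'$ holds $z$. For some client $v\ne v'$ and some triple $\{p_1,p_2,p_3\}$, both informations are at most $2BT/((N-1)\tau)$.

Let $S_i$ be the scenario conditioned on $v$ choosing $p_i$, and put $W_i=R\setminus\{p_i\}$. By Pinsker's inequality, for each of the two inputs, the three laws of $(\omega,\Pi)$ are pairwise within $\eta$. Note that $U_v\subseteq W_i$ throughout $S_j$ whenever $j\ne i$.

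*Step 1: $W_i$ rarely fires in $S_i$.* With holder $v'$, Lemma 4 shows that $W_i$ fires with probability at most $1/K$ in $S_j$ for $j\ne i$. So it fires with probability at most $1/K+\eta$ in $S_i$. For each graph of $S_i$, the coalition $\{h\}\cup(U_v\setminus\{p_i\})$ can observe this event. By privacy, with holder $v$,
$$\Pr_{S_i}[W_i\text{ fires}]\le\beta:=\tfrac1K+\eta+\tfrac1{20}. \tag{3}$$

*Step 2: $W_2$ and $W_3$ usually fire in $S_1$.* From now on $v$ holds $z$. Let $j\in\{2,3\}$. By (2), the probability in $S_1$ that $h$ outputs $z$ while $W_j$ never fires is at most $K$ times the null-run probability of output $z$ in $S_1$. This is at most $3K/m$. So both sets fire with probability at least $\frac{19}{20}-6K/m$.

*Step 3: comparing the scenarios.* Let $\theta$ be the first round by which both sets have fired. Let $\mathcal E_2$ be the event that $\theta\le T$ and $W_3$ has not fired before round $\theta$. Define $\mathcal E_3$ symmetrically. These two events cover $\{\theta\le T\}$.

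Apply Lemma 5 to $(S_1,S_2,W_3)$. Outside an event of probability $2K\eta$, we have $\ell_{S_2}^\theta\ge\ell_{S_1}^\theta/2$ on $\mathcal E_2$. On $\mathcal E_2$, the set $W_2$ has fired. Summing (1) over histories stopped at $\theta$, and using (3), gives
$$\Pr_{S_1}[\mathcal E_2]\le2K\eta+2\Pr_{S_2}[W_2\text{ fires}]\le2K\eta+2\beta .$$
The same bound holds for $\mathcal E_3$. Hence $0.95-600/m\le0.24+404\eta$, which is false for small $\eta$ and large $m$. ∎

*Proof of Theorem 3(b).* Suppose $BT\le cm$. Let $R$ now consist of three groups $R_1,R_2,R_3$ of $\lceil\tau/2\rceil$ relays each. Each group has all its internal links and one link to $h$. There are no links between groups. The hub has a link to every other node.

The remaining nodes are clients. Of these, $\tau+1$ are *anchors*, linked to all relays. Each of the other $N'=\Omega(m)$ clients $u$ draws a uniform label $J_u\in\{1,2,3\}$ and a uniform bit $\xi_u$, all independently. It is linked to all relays, except that its links to $R_{J_u}$ are absent if $\xi_u=1$.

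Every such graph has diameter at most four. After $\tau$ deletions, some anchor survives, and every surviving client keeps a neighbor in $R\cup\{h\}$. So the graph is admissible. The transcript $\Pi$ now has $3BT$ bits.

*Step 1: choosing a client.* Choose $z$ as in part (a), and fix an anchor $v'$. By independence,
$$\sum_u I(\xi_u;\omega,\Pi\mid J)\le3BT\quad\text{in the null run,}$$
$$\sum_u I(\omega_u;\omega_h,\Pi\mid G)\le3BT\quad\text{when }v'\text{ holds }z.$$
By averaging, we can fix a non-anchor client $v$ and the labels of all other clients so that three quantities sum to at most $6BT/N'+1/m$. They are the two terms for $v$ and the null-run probability of output $z$, each conditioned on those labels.

For $Q\subseteq\{1,2,3\}$, let $S_Q$ be the scenario in which $v$ is linked to exactly the groups in $Q$, while the other bits $\xi_u$ stay random. Its graphs are admissible when $|Q|\ge2$.

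*Step 2: all eight scenarios look alike in null runs.* By Pinsker's inequality, $S_{123}$ is close to each of $S_{12},S_{13},S_{23}$ in the law of $(\omega,\Pi)$.

Given $\omega$ and a candidate transcript, all strings of the hub and the clients are fixed. Whether a group is consistent with that transcript depends only on the links into that group, and these are independent across groups. So the probability of the transcript is a product of three factors, the $i$-th of which depends on $Q$ only through whether $i\in Q$.

It follows that the Hellinger distance $H(S_Q,S_{Q'})$ depends only on $Q\cap Q'$ and $Q\cup Q'$. In particular,
$$H(S_{123},S_1)=H(S_{12},S_{13}),\qquad H(S_{123},S_\emptyset)=H(S_1,S_{23}).$$
By symmetry and the triangle inequality, all eight laws are within total variation $\eta$ of one another. The same product form, with the strings of $v$ forced, gives
$$\ell_{S_{12}}^t\,\ell_{S_\emptyset}^t=\ell_{S_1}^t\,\ell_{S_2}^t. \tag{4}$$

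*Step 3: $R_1$ and $R_2$ rarely fire in $S_{12}$.* First let $v'$ be the holder. Given the fixed labels, scenario $S_{12}$ has probability $1/6$. So, on average over its graphs, the seed of $v$ is within total variation $\eta$ of being independent of the strings $v$ receives. By Lemma 4, each $R_i$ fires with probability at most $1/K+\eta$.

For $i=1,2$, the coalition $\{h\}\cup R_i$ observes this event from delivered strings alone. Its size is $1+\lceil\tau/2\rceil\le\tau$. Let $\mathcal E$ be the event that $R_1$ fires, $R_2$ fires, or $h$ does not output $z$. By privacy and correctness, with holder $v$,
$$\Pr_{S_{12}}[\mathcal E]\le2\left(\tfrac1K+\eta+\tfrac1{20}\right)+\tfrac1{20}=0.17+2\eta. \tag{5}$$

*Step 4: comparing with $S_\emptyset$.* Keep $v$ as the holder. In $S_\emptyset$ nobody hears $v$, so the output of $h$ has its null-run law. By Steps 1 and 2, $\Pr_{S_\emptyset}[\mathcal E]\ge1-2\eta$.

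Let $\theta$ be the first round in which $R_1$ or $R_2$ fires, or $T$ if neither does. The history up to $\theta$ determines $\mathcal E$. Apply Lemma 5 to $(S_\emptyset,S_i,R_i)$ for $i=1,2$, and use (4). With probability at least $1-4K\eta$ in $S_\emptyset$, we have $\ell_{S_{12}}^\theta\ge\ell_{S_\emptyset}^\theta/4$. By (1),
$$\Pr_{S_{12}}[\mathcal E]\ge\tfrac14(1-2\eta-4K\eta).$$
For small $\eta$, this contradicts (5). ∎

### E. Shared Channels

*Proof of Theorem 4.* Take a hub and two relay groups $R_1,R_2$ of sizes $\lceil\tau/2\rceil$ and $\lfloor\tau/2\rfloor$, linked as in the last proof. Each of the $m-1-\tau$ clients has a link to every relay. This graph is admissible.

For each client $v$, let $R_1$ hear a set $X_v\subset\{1,\dots,\tau\}$ of its channels, one per relay in increasing order. Let $R_2$ hear the complement in the same way. No channel is shared. Fix all seeds, give one client input $1$, and give every other node input $0$.

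Suppose two assignments $X\ne X'$ give the same transcript $\Pi$. Form a mixed network in which $R_1$ listens as in $X$ and $R_2$ listens as in $X'$. Both groups are consistent with $\Pi$, so the mixed network also produces $\Pi$. Choose a client $v$ and a channel $p\in X'_v\setminus X_v$. In the mixed network, nobody hears this channel.

In network $X$, corrupt $h$ and every relay except the listener of channel $p$ of $v$. Swap the input of $v$ with that of a client whose input differs. By perfect privacy, $v$ has a seed with which, on the opposite input and the same received strings, it sends the same strings on all channels in $\{1,\dots,\tau\}\setminus\{p\}$.

Give $v$ that input and seed in the mixed network, and change nothing else. The sum changes but the view of $h$ does not, which contradicts correctness. So distinct assignments give distinct transcripts, and
$$2BT\ge(m-1-\tau)\log\binom{\tau}{\lceil\tau/2\rceil}=\Omega(\tau m).$$

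For the upper bound, run Algorithm 1 and send everything except the pads on all channels. List each link of $C$ with its channel number, which makes each symbol $O(\log m)$ bits long. A sender draws one pad per channel used by $C$, and subtracts it once for each link of $C$ on that channel. The pads always cancel. If no channel is shared, the privacy proof of Theorem 1 applies unchanged. ∎

## VI. Conclusion

When nodes know their out-neighbors, privacy adds one exchange of pads to exact summation. When they do not, and undelivered strings are exposed, exact and perfectly private summation takes $\Theta(D+\tau m\log(m/\tau)/B)$ rounds in the worst case. This is so even for a single equation that flooding would solve in $O(D)$ rounds.

In the discarded model with $\tau\ge2$, our bounds differ by a factor $O(\tau\log(m/\tau))$. The dependence on $\tau$ in that model remains open.
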